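\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\inte}{\operatorname{int}}

\title{On gradient flows initialized near an arbitrary point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas proved that a generic gradient flow on a closed manifold, started at random near a maximum, reaches one of two minima with high probability. We prove that this holds near \emph{every} point of the manifold, and we determine the probability of reaching \emph{each} minimum from a ball of small radius $\delta$. It is either zero or asymptotic to $C\delta^\alpha$ with $C>0$, where $\alpha$ is an explicit function of the eigenvalues at one critical point. The result holds on an open dense set of metrics (resp.\ functions), and almost surely after a random perturbation. Along a generic path of metrics, three minima suffice and may be needed; in two-parameter families there is no bound. We also determine which graphs are max-min graphs on a given closed manifold, which answers a question of Belabbas.
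\end{abstract}

\section{Introduction}

The minimum found by the gradient flow of a non-convex function depends on the initial point, and in practice this point is known only up to a small random error. One would like to know how many minima compete for such an initialization, and with which probabilities. Belabbas~\cite{Bel} considered an initial point drawn from a small ball around a maximum. He showed that, generically, two minima receive almost all of the mass, however many basins touch the maximum. This leaves open what happens around the other points of the basin boundaries, how likely each of the remaining minima is, and how exceptional the excluded flows are. We answer these three questions. In the last section we solve the realization problem for max-min graphs posed in~\cite{Bel}.

\subsection{Statement of the main result}

Let $F$ be a smooth Morse function on a closed Riemannian manifold $(M,g)$ of dimension $n$. Let $\phi_t$ be the flow of $X=-\nabla^gF$ and set $\omega(x)=\lim_{t\to\infty}\phi_tx$. The stable and unstable manifolds of a critical point $q$ are written $W^s(q)$ and $W^u(q)$. The stable manifold of a local minimum is its \textbf{basin}.

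Fix a measure $\mu$ with smooth positive density and a Riemannian distance $d$, with balls $B_\delta(x)$. Neither has to be related to $g$. For a Borel set $\Omega$ and a minimum $m$, put
\[
P_\delta(x,\Omega)=\frac{\mu(\Omega\cap B_\delta(x))}{\mu(B_\delta(x))},
\qquad P_\delta(x,m)=P_\delta(x,W^s(m)).
\]

At a critical point $q$, the map $DX(q)$ is self-adjoint. We order its eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$; the first $\ind(q)$ of them are positive. If $1\le j\le \ind(q)$ and $\lambda_j>\lambda_{j+1}$ (with $\lambda_{n+1}=-\infty$), we call $j$ a \textbf{gap} at $q$. The first $j$ eigenvectors are then tangent to a $j$-dimensional \textbf{strong unstable manifold} $W_j(q)$, and we set
\[
\alpha_j(q)=\sum_{i=1}^{j}\Big(\frac{\lambda_i}{\lambda_j}-1\Big).
\]
When the positive eigenvalues are distinct, $0=\alpha_1<\alpha_2<\cdots$. In that case the \textbf{level} of a minimum $m$ at $q$ is
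\[
\ell(q,m)=\min\{j\le\ind(q)\mid W_j(q)\cap W^s(m)\neq\emptyset\},\qquad \min\emptyset=\infty .
\]

Let $\cV$ be the space of smooth functions, or of smooth symmetric $2$-tensors, on $M$. A \textbf{random perturbation} is a series $\sum_i\zeta_if_i$, almost surely convergent in $C^\infty$, in which the $f_i$ span a dense subspace of $\cV$ and the $\zeta_i$ are independent real random variables with densities. An example is a Gaussian series in the eigenfunctions of the Laplacian with rapidly decreasing positive variances. Statements on perturbed metrics are made on the event that the perturbed tensor is positive definite.

Our main theorem concerns a class of pairs $(F,g)$ that we call \emph{regular} (Definition~\ref{def:reg}).

\begin{theorem}\label{th:main}
The regular pairs form an open set in the $C^3$ topology. For each Morse function $F$ (resp.\ each metric $g$), the pair $(F,g)$ is regular for a $C^\infty$-dense set of $g$ (resp.\ of $F$), and almost surely after a random perturbation of any given $g$ (resp.\ $F$).

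Let $(F,g)$ be regular, let $x\in M$ be any point such that $q=\omega(x)$ is not a minimum, and let $\delta\to0$.
\begin{enumerate}
\item There are two minima $m_+(q)$ and $m_-(q)$, possibly equal, such that for every minimum $m$,
\[
P_\delta(x,m)\longrightarrow \tfrac12\mathbf 1_{\{m=m_+(q)\}}+\tfrac12\mathbf 1_{\{m=m_-(q)\}}.
\]
\item If $\ell(q,m)=j<\infty$, then
\begin{equation}\label{eq:main}
P_\delta(x,m)=\big(c_j(x)\,w(q,m)+o(1)\big)\,\delta^{\alpha_j(q)} .
\end{equation}
Both constants are positive and finite. The first does not depend on $m$. The second, given in~\eqref{eq:w}, does not depend on $x\in W^s(q)$, $\mu$ or $d$.
\item If $\ell(q,m)=\infty$, then $W^s(m)$ misses a neighborhood of $x$.
\end{enumerate}
\end{theorem}

If $\omega(x)$ is a minimum, its basin contains a neighborhood of $x$, so every point of $M$ is accounted for. The main theorem of~\cite{Bel} is the statement that $m_+(q)$ and $m_-(q)$ together receive probability close to one when $x=q$ is a maximum, for a residual set of metrics or functions. Its proof bounds the remaining probability by $O(\delta^{\alpha_2})$. By~\eqref{eq:main}, that bound has the right order exactly when some minimum has level two. Every level from $1$ to $n$ occurs (Remark~\ref{rem:levels}).

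The Morse--Smale condition and simple eigenvalues are not enough for the theorem. Indeed, for $F=\sum a_i\cos 2x_i$ on the flat torus $(\R/2\pi\mathbb Z)^n$, with distinct $a_i>0$, the $2^n$ orthants at the origin lead to $2^n$ different minima. Our second result measures how quickly the number two is lost when non-generic flows are allowed. Families of metrics carry the $C^3$ topology in all variables.

\begin{theorem}\label{th:fam}
\begin{enumerate}
\item For each Morse function $F$, there is an open dense set of smooth paths of metrics $(g_s)_{s\in[0,1]}$ with the following property. For every $s$ and every $x\in M$, there is a set of at most three minima whose total probability under $P_\delta(x,\cdot)$ tends to one.
\item There are a Morse function on $S^2$, a maximum $p$ and a nonempty open set of paths, each of which contains a metric with $\liminf_{\delta\to0}P_\delta(p,m)>0$ for three distinct minima $m$.
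\item For every $N\geq 3$, item~2 holds with $N$ minima if paths are replaced by two-parameter families.
\end{enumerate}
\end{theorem}

Apart from~\cite{Bel}, the closest earlier results concern diffusions with small noise. Kifer~\cite{Kif} showed that these leave a hyperbolic equilibrium along its most unstable directions, and Bakhtin~\cite{Bak} obtained the two-point exit law for a simple leading eigenvalue. Near a smoothly linearizable source, Bakhtin and Chen~\cite{BC} found the polynomial asymptotics of atypical exits. The exponents $\alpha_j$, and the idea of classifying a set by its position relative to the flag $W_1\subset W_2\subset\cdots$, appear in their paper. Those results are about the exit from a domain containing one equilibrium. Theorem~\ref{th:main} is about basins, whose boundaries are built from the stable manifolds of many saddles, and it requires no linearization or non-resonance hypothesis. The decay exponent of the local volume of a basin is measured by the stability index of Podvigina and Ashwin~\cite{PA}; Theorem~\ref{th:main} computes it at every point for a generic gradient. The complementary question of how trajectories align as they approach a minimum is treated in~\cite{BBMS}.

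\subsection{Overview of the proof}

We first introduce regular gradients, and show that for them a strong unstable manifold cannot touch a basin without entering it. We then follow a ball of radius $\delta$ for a time of about $\lambda_j^{-1}\log(1/\delta)$. The part of the ball that is still near $q$ is spread along $W_j(q)$, and we compute its limiting density. This gives Proposition~\ref{prop:vol}, a volume estimate valid for every Morse gradient, from which items 1--3 follow. Finally, we prove that regularity is open and almost sure, and we apply the same perturbation argument to families.

The tools are classical. We parametrize orbits by boundary values as Shilnikov did~\cite{Shi}, use Levinson's asymptotic integration~\cite{CL}, and obtain transversality from a Melnikov integral. Generic transversality for gradients goes back to Smale~\cite{Sma}, and conditions on strong invariant manifolds were used by Palis and Takens~\cite{PT}. The almost sure statement is in the spirit of prevalence~\cite{HSY}.

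\subsection{Terminology and conventions}

Minima and maxima are local. A set $\Omega$ is \emph{invariant} if $\phi_t\Omega=\Omega$ for all $t\in\R$. Two subspaces of $T_yM$ are \emph{transverse} if their sum is $T_yM$. A gradient is \emph{Morse--Smale} if its stable and unstable manifolds meet transversally. We set $W_0(q)=\{q\}$. The letter $C$ denotes a positive constant that may change from line to line, and $\Leb$ is Lebesgue measure, with $\Leb(\R^0)=1$.

\section{Preliminaries}

The manifold $M$ is the disjoint union of the finitely many $W^s(q)$, and $W^s(q)$ is a submanifold of codimension $\ind(q)$. Hence the basins are open and their union has full measure. We use two standard results; see~\cite{HPS,PdM}.

\begin{theorem}[Strong unstable manifolds]\label{th:inv}
Let $j$ be a gap at $q$ and let $\max(0,\lambda_{j+1})<\beta<\lambda_j$. The set
\[
W_j(q)=\{y\mid d(\phi_{-t}y,q)=O(e^{-\beta t})\text{ as }t\to\infty\}
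\]
does not depend on $\beta$. It is a smooth invariant $j$-dimensional submanifold, equal to $W^u(q)$ if $j=\ind(q)$. Its tangent vectors at $y$ are the $\xi$ with $|D\phi_{-t}(y)\xi|=O(e^{-\beta t})$. It is the union of the forward images of a closed disc around $q$.

This disc has a parametrization $\sigma_X$ that varies continuously in $C^1$ when $X$ varies in $C^2$. The map $(X,u)\mapsto\sigma_X(u)$ is $C^1$ when $X$ is measured in a sufficiently high $C^k$ norm, and is smooth along smooth finite-dimensional families. The same holds for $W^s(q)$ with time reversed.
\end{theorem}

The dependence on $X$ comes from the implicit function theorem applied to the Lyapunov--Perron equation; since $\beta>0$, the weight causes no loss of smoothness.

\begin{theorem}[$\lambda$-lemma]\label{th:lambda}
Let $K$ be a disc of dimension $\ind(q)$ that is transverse to $W^s(q)$ at an interior point $y$. As $t\to\infty$, the sets $\phi_tK$ accumulate at every point of $W^u(q)$, and $D\phi_t(T_yK)\to T_qW^u(q)$.
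\end{theorem}

The next lemma describes orbits that start near a stable manifold.

\begin{lemma}\label{lem:exit}
Let $X_i\to X$ in $C^1$ be gradient fields with flows $\phi^i_t$. Let $U$ be a small closed ball around a critical point $q$, and let $q_i$ be the zero of $X_i$ in $U$. Suppose that $y_i\to y\in W^s(q)$ and $\phi_ty\in\inte U$ for $t\ge t_0$. Along a subsequence, one of the following holds:
\begin{enumerate}
\item $\phi^i_ty_i$ stays in $U$ for $t\ge t_0$ and converges to $q_i$;
\item the first times $T_i>t_0$ with $\phi^i_{T_i}y_i\in\partial U$ tend to infinity, and $\phi^i_{T_i}y_i\to y'\in W^u(q)\setminus\{q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A gradient trajectory that stays in $U$ converges to the only zero there. Otherwise $T_i\to\infty$ by continuous dependence. Any limit $y'$ of the exit points then has its backward $X$-orbit in $U$, so $y'\in W^u(q)$.
\end{proof}

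At a minimum only the first case can occur. Thus membership in a given basin is stable under small changes of the point and of the gradient field.

Our examples use two constructions. The first is the usual way of realizing an isotopy by a change of gradient; see~\cite[Lemma~4.7]{Mil} and~\cite{Sma}.

\begin{lemma}\label{lem:iso}
Let $\Sigma$ be a regular level set of $F$, and let $\chi$ be a diffeomorphism of $\Sigma$ isotopic to the identity. One can change $g$ in a thin collar below $\Sigma$ so that, past the collar, the new trajectory through $y\in\Sigma$ is the old trajectory through $\chi(y)$. The new metric depends smoothly on the isotopy.
\end{lemma}

\begin{proof}
Use the flow lines to write the collar as $\Sigma\times[0,1]$, with $F$ a function of the second coordinate $s$ and $X=a\,\partial_s$, $a>0$. Let $Y_s$ generate the isotopy and vanish near $s=0,1$. Put $X'=a(\partial_s+Y_s)$. Keep $g$ on $\ker dF$, declare $X'$ orthogonal to $\ker dF$, and give it squared length $-dF(X')>0$. Then $X'$ is the negative gradient of $F$.
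\end{proof}

The second is the passage from a cell decomposition of a closed surface to a gradient. Thicken the vertices, edges and faces into handles, and take the associated self-indexing Morse function and gradient~\cite[\S3]{Mil}. Minima, saddles and maxima correspond to vertices, edges and faces, and no trajectory joins two saddles. The basins cut a small level circle around a maximum into arcs, one for each corner of the face. We call this the \textbf{gradient of the decomposition}. Its pattern of arcs persists under small perturbations.

\section{Proof of the main result}

\subsection{Levels and regular gradients}

\begin{definition}\label{def:reg}
A pair $(F,g)$ is \textbf{regular} if
\begin{enumerate}
\item[(a)] $F$ is Morse and the positive eigenvalues of $DX(q)$ are distinct at every critical point $q$;
\item[(b)] $W_j(q)$ is transverse to $W^s(q')$ for all critical points $q\ne q'$ and all $1\le j\le\ind(q)$.
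\end{enumerate}
\end{definition}

Taking $j=\ind(q)$ shows that a regular gradient is Morse--Smale. Whenever $1$ is a gap at $q$, the set $W_1(q)\setminus\{q\}$ consists of two trajectories $\gamma^\pm(q)$. Extending the terminology of~\cite{Bel} to saddles, we call them the \textbf{principal flow lines} of $q$. A trajectory is tangent to the stable manifold that contains it. So (b) forces $\gamma^\pm(q)$ to end at minima, which we denote by $m_\pm(q)$.

\begin{lemma}\label{lem:clos}
Let $X$ be Morse--Smale, $m$ a minimum, $y\in\overline{W^s(m)}$ and $q=\omega(y)$. Then
\begin{enumerate}
\item $W^u(q)$ meets $W^s(m)$;
\item every submanifold $K$ through $y$ that is transverse to $W^s(q)$ at $y$ meets $W^s(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the critical value $F(q)$. If $q$ is a minimum, then $q=m$ because basins are open and disjoint, and both claims are clear.

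Otherwise, apply Lemma~\ref{lem:exit} with $X_i=X$ and $y_i\in W^s(m)$. We obtain $y'\in\overline{W^s(m)}\cap W^u(q)$ with $F(\omega(y'))<F(q)$. By the Morse--Smale condition, claim~2 applies at $y'$ with $K=W^u(q)$, and this gives claim~1 at $y$. By Theorem~\ref{th:lambda}, $\phi_tK$ then meets the open set $W^s(m)$ for some $t$. Claim~2 follows by invariance.
\end{proof}

\subsection{Passage near a critical point}\label{sec:pass}

Here $(F,g)$ is any pair with $F$ Morse. Fix a critical point $q$ and a gap $j$, and take $\beta$ as in Theorem~\ref{th:inv}. Write
\[
\lambda=\lambda_j,\qquad \Lambda=\lambda_1+\dots+\lambda_j,\qquad \alpha=\alpha_j(q)=\Lambda/\lambda-j .
\]
Let $j^-$ be the number of eigenvalues larger than $\lambda$; it is zero or a gap.

Choose a chart centered at $q$ in which $X(z)=Az+N(z)$, with $A=\diag(\lambda_1,\dots,\lambda_n)$ and $N(z)=O(|z|^2)$. Let $E=\ker(A-\lambda)$ and let $\Pi$ be the orthogonal projection onto $E$. Split a vector as $z=z_u+z_v$, where $z_u$ carries the first $j$ coordinates.

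Put $U=\{|z|\le r\}$. After cutting off $N$ outside $U$, we may assume that $N$ is defined on $\R^n$ and that
\[
\|DN(z)\|\le C\min(|z|,r),
\]
with $C$ independent of $r$. We take $r$ small. The flow $\psi_t$ of the modified field agrees with $\phi_t$ on orbit segments contained in $U$.

\paragraph{Linear estimates.}
Orbits of $\psi_t$, differences of two orbits, and tangent vectors along an orbit all solve equations of the form
\begin{equation}\label{eq:lin}
\dot h=(A+B(t))h,\qquad \|B(t)\|\le Cr .
\end{equation}
On the boundary of the cone $\cC=\{|h_v|\le|h_u|\}$, the derivative of $|h_u|^2-|h_v|^2$ is at least $2(\lambda_j-\lambda_{j+1}-2\|B\|)|h_u|^2$. Hence $\cC$ is forward invariant (for $j=n$ it is the whole space). Inside $\cC$,
\begin{equation}\label{eq:cone}
\tfrac{d}{dt}|h_u|\ge(\lambda-2\|B(t)\|)\,|h_u|\ge\beta|h_u| .
\end{equation}

Apply the same argument to the splitting $z=z_++z_-$ by the sign of the eigenvalues, and put $\kappa=\frac12\min_i|\lambda_i|$. Along an orbit, $|z_-|$ decays at rate at least $\kappa$ as long as $|z_+|<|z_-|$. Afterwards $|z_+|\ge|z_-|$, and $|z_+|$ grows at rate at least $\kappa$. Therefore
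\begin{equation}\label{eq:hyp}
|\psi_tz|\le2r\big(e^{-\kappa t}+e^{-\kappa(T-t)}\big)\quad\text{on }[0,T],\qquad\text{if }\psi_{[0,T]}z\subset U .
\end{equation}

Let $b\in\{\beta,\lambda\}$, and let $k(t)$ be a constant multiple of $e^{-bt}h(t)$, where $h$ solves~\eqref{eq:lin}. Variation of constants gives, on $[0,T]$,
\begin{equation}\label{eq:int}
k(t)=e^{(A-b)(t-T)}k_u(T)+e^{(A-b)t}k_v(0)+\int_0^T\Gamma_b(t-s)B(s)k(s)\,ds .
\end{equation}
Here $\Gamma_b(t)z=e^{(A-b)t}z_v$ for $t>0$, and $\Gamma_b(t)z=-e^{(A-b)t}z_u$ for $t<0$. We have $\|\Gamma_\lambda\|\le1$, and $\|\Gamma_\beta\|$ is integrable. So the integral operator has norm at most $\frac12$ for the supremum norm in two cases: when $b=\beta$, and when $b=\lambda$ and $\int_0^T\|B\|\le\frac12$. In both cases,
\begin{equation}\label{eq:sup}
\sup_{[0,T]}|k|\le2\big(|k_u(T)|+|k_v(0)|\big).
\end{equation}

\paragraph{Boundary values as coordinates.}
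Take $b=\beta$ in~\eqref{eq:int} and replace $B(s)k(s)$ by $e^{-\beta s}N(e^{\beta s}k(s))$. The right-hand side is a contraction in $k$. It follows that
\begin{equation}\label{eq:bvp}
z\mapsto\big((\psi_Tz)_u,\;z_v\big)
\end{equation}
is a bijection of $\R^n$.

A $j$-plane $V\subset\cC$ is the graph of a linear map $G$ with $\|G\|\le1$. Let $\tau(z,V)$ be the trace of $u\mapsto(DN(z)(u+Gu))_u$. This function is continuous, and $|\tau(z,V)|\le C|z|$. By Liouville's formula, the Jacobian of~\eqref{eq:bvp} is
\begin{equation}\label{eq:jac}
J_T(z)=e^{\Lambda T}\exp\int_0^T\tau\big(\psi_tz,V_t(z)\big)\,dt,
\qquad V_t(z)=D\psi_t(z)(\R^j\times0)\subset\cC .
\end{equation}
In particular, \eqref{eq:bvp} is a diffeomorphism.

The same contraction on $(-\infty,0]$, without the term in $k_v$, is the Lyapunov--Perron equation. For each $u\in\R^j$ it gives a unique point $y(u)$ such that $y(u)_u=u$ and $\psi_{-t}y(u)=O(e^{-\beta t})$. It also gives $|\psi_{-t}y(u)|\le2|u|e^{-\beta t}$ and $y(u)\in\cC$. Its linearization shows that the tangent planes of the graph $\{y(u)\}$ lie in $\cC$. By~\eqref{eq:cone}, the disc
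\[
\cD=\{y(u)\mid |u|\le r/4\}\subset U
\]
is backward invariant, and $W_j(q)=\bigcup_{t\ge0}\phi_t\cD$.

\begin{lemma}\label{lem:theta}
For $y\in\cD$, the quantities
\[
\theta(y)=\lim_{t\to\infty}e^{\lambda t}\psi_{-t}y\in E,
\qquad
\rho(y)=\exp\Big(-\int_{-\infty}^0\tau\big(\psi_ty,T_{\psi_ty}W_j(q)\big)\,dt\Big)
\]
exist and are continuous, and $\theta(y)=\Pi y+O(|y|^2)$. The map $\theta$ and the measure $d\nu=\rho(y(u))\,du$ extend to $W_j(q)$ in such a way that, for all points $y$ and Borel sets $Z$,
\begin{equation}\label{eq:scal}
\theta(\phi_ty)=e^{\lambda t}\theta(y),\qquad \nu(\phi_tZ)=e^{\Lambda t}\nu(Z).
\end{equation}
If $\theta(y)=0$, then $y\in W_{j^-}(q)$.
\end{lemma}

\begin{proof}
Along the backward orbit of $y$ we have $\|B(t)\|\le Cre^{\beta t}$. So the first inequality in~\eqref{eq:cone} gives $|\psi_ty|\le C|y|e^{\lambda t}$ for $t\le0$. Thus $k(t)=e^{-\lambda t}\psi_ty$ is bounded and solves
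\[
\dot k=(A-\lambda)k+O(|y|^2e^{\lambda t}).
\]
As $t\to-\infty$, $\Pi k(t)$ converges uniformly in $y$ to a limit $\Pi y+O(|y|^2)$. Each remaining coordinate is a bounded solution of a scalar equation with nonzero coefficient and exponentially small forcing. It is therefore $O(e^{\epsilon t})$ for some $\epsilon>0$.

If $\theta(y)=0$, then $\psi_ty=O(e^{(\lambda+\epsilon)t})$ for some $\epsilon>0$. For $j^->0$ this means that $y\in W_{j^-}(q)$. For $j^-=0$, the inequality $\frac d{dt}|z|\le(\lambda+C|z|)|z|$ gives $|y|\le C|k(t)|\to0$, so $y=q$.

The integral defining $\rho$ converges uniformly. In the coordinate $u$, the Jacobian of the time-$t$ map on $\cD$ is $e^{\Lambda t}\exp\int_0^t\tau$, while $\rho(\psi_ty)=\rho(y)\exp(-\int_0^t\tau)$. This proves~\eqref{eq:scal} within $\cD$, and these relations define the extensions.
\end{proof}

Now let $x\in W^s(q)$ satisfy $|\psi_tx|\le r/8$ for all $t\ge0$. By~\eqref{eq:hyp} with $T\to\infty$, the matrix $B(t)=DN(\psi_tx)$ satisfies $\int_0^\infty\|B\|\le\frac12$. Let $S$ be the space of vectors $\xi$ for which $k(t)=e^{-\lambda t}D\psi_t(x)\xi$ is bounded on $[0,\infty)$. Since $\frac d{dt}\Pi k=\Pi Bk$, the limit $L\xi=\lim_{t\to\infty}\Pi k(t)$ exists for $\xi\in S$. Letting $T\to\infty$ in~\eqref{eq:int} gives
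\[
k(t)=\vartheta+e^{(A-\lambda)t}w+\int_0^\infty\Gamma_\lambda(t-s)B(s)k(s)\,ds,
\qquad \vartheta=L\xi,\quad w=\xi_v .
\]
Conversely, for each $(\vartheta,w)\in E\times\R^{n-j}$ this equation has a unique bounded solution. Its initial value $\xi$ lies in $S$ and satisfies $L\xi=\vartheta$ and $\xi_v=w$. We have thus defined a linear isomorphism
\[
\Xi:E\times\R^{n-j}\to S,\qquad (\vartheta,w)\mapsto\xi .
\]

\begin{lemma}\label{lem:pass}
There is a constant $a(x)>0$ with the following property. Let $T_i\to\infty$ and $z_i\in\R^n$. Suppose that $u_i=(\psi_{T_i}z_i)_u$ and $w_i=e^{\lambda T_i}(z_i-x)_v$ satisfy $|u_i|\le r/4$ and $(u_i,w_i)\to(u,w)$. Then $\psi_{[0,T_i]}z_i\subset U$ for large $i$, and, with $y=y(u)$,
\[
\psi_{T_i}z_i\to y,\qquad
e^{\lambda T_i}(z_i-x)\to\Xi(\theta(y),w),\qquad
\frac{e^{\Lambda T_i}}{J_{T_i}(z_i)}\to a(x)\rho(y).
\]
\end{lemma}

\begin{proof}
The difference $h_i(t)=\psi_tz_i-\psi_tx$ solves~\eqref{eq:lin} with $B_i(t)=\int_0^1DN(\psi_tx+sh_i(t))\,ds$. Estimate~\eqref{eq:sup}, applied to $e^{\beta(T_i-t)}h_i(t)$, gives
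\[
|h_i(t)|\le2\big(|u_i|+|\psi_{T_i}x|+e^{(\beta-\lambda)T_i}|w_i|\big)\le r/2+o(1).
\]
So the orbit segment lies in $U$. By~\eqref{eq:hyp},
\[
\|B_i(t)\|\le Cr\big(e^{-\kappa t}+e^{-\kappa(T_i-t)}\big).
\]
We may therefore use~\eqref{eq:sup} with $b=\lambda$. It shows that $k_i(t)=e^{\lambda(T_i-t)}h_i(t)$ is bounded uniformly in $i$ and $t$.

Pass to a subsequence along which $k_i(0)\to\xi$, $\psi_{T_i}z_i\to y'$ and $V_{T_i}(z_i)\to V$. It suffices to prove the claimed limits along every such subsequence. Note that $z_i\to x$. For fixed $t\ge0$,
\[
k_i(t)\to e^{-\lambda t}D\psi_t(x)\xi,\qquad k_i(T_i-t)\to e^{\lambda t}\psi_{-t}y' .
\]
Both limits are bounded in $t$. Hence $\xi\in S$ and $y'=y(u)=y$. Moreover,
\[
|\Pi k_i(T_i-t)-\Pi k_i(t)|\le C\int_t^{T_i-t}\|B_i\|\le Ce^{-\kappa t}.
\]
Letting $i\to\infty$ and then $t\to\infty$ gives $L\xi=\theta(y)$. Since $\xi_v=w$, we conclude that $\xi=\Xi(\theta(y),w)$.

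All backward images of $V$ lie in $\cC$. By~\eqref{eq:cone} its vectors decay backward like $e^{-\beta t}$, so $V=T_yW_j(q)$. Now split the integral in~\eqref{eq:jac} at $T_i/2$. By~\eqref{eq:hyp} and dominated convergence, the first half tends to $\int_0^\infty\tau(\psi_tx,V_t(x))\,dt$, which we call $-\log a(x)$. The second half, written in the variable $t-T_i$, tends to $-\log\rho(y)$.
\end{proof}

\subsection{Proof of the main theorem for regular gradients}

The following estimate uses no genericity assumption, and it allows repeated eigenvalues.

\begin{proposition}\label{prop:vol}
Let $F$ be Morse, $j$ a gap at $q$, and $x\in W^s(q)$. There are a constant $c>0$ and a Euclidean norm $\|\cdot\|_x$ on $E$ with the following property. Put
\[
H(\Omega)=\nu\{y\in\Omega\cap W_j(q)\mid\|\theta(y)\|_x\le1\}.
\]
For every invariant Borel set $\Omega$ with $\overline\Omega\cap W_{j^-}(q)\subset\{q\}$,
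\[
cH(\inte\Omega)\le\liminf_{\delta\to0}\frac{P_\delta(x,\Omega)}{\delta^{\alpha}}
\le\limsup_{\delta\to0}\frac{P_\delta(x,\Omega)}{\delta^{\alpha}}\le cH(\overline\Omega)<\infty .
\]
Moreover, $H(\inte\Omega)>0$ if $\inte\Omega$ meets $W_j(q)$.
\end{proposition}

\begin{proof}
Replacing $x$, $\mu$ and $d$ by their images under $\phi_{t_0}$ does not change $P_\delta(x,\Omega)$. So we may assume that $|\psi_tx|\le r/8$ for $t\ge0$.

Let $|\cdot|_x$ be the norm that $d$ induces on $T_xM=\R^n$, and let $\cE$ be its unit ball. For each $\epsilon>0$ and small $\delta$, the ball $B_\delta(x)$ lies between the ellipsoids $x+(1\pm\epsilon)\delta\cE$. The density of $\mu$ is continuous. It is therefore enough to prove the bounds for $\delta^{-n-\alpha}\Leb(\Omega_\delta)$, where $\Omega_\delta=\Omega\cap(x+\delta\cE)$.

Define $\|\vartheta\|_x=\min_w|\Xi(\vartheta,w)|_x$. By Lemma~\ref{lem:theta} and the hypothesis, $\theta$ has no zero on the compact set $\overline\Omega\cap\partial\cD$. Choose $\eta>0$ such that $\|\theta\|_x>\eta$ on this set. Each point of $W_j(q)\setminus\cD$ is a forward image of a point of $\partial\cD$, so~\eqref{eq:scal} gives
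\begin{equation}\label{eq:inD}
\{y\in\overline\Omega\cap W_j(q)\mid\|\theta(y)\|_x\le\eta\}\subset\cD .
\end{equation}
Define $T=T(\delta)$ by $\delta e^{\lambda T}=\eta$.

\emph{No point of $\Omega_\delta$ escapes before time $T$.} We claim that $|(\psi_Tz)_u|<r/4$ for all $z\in\Omega_\delta$ when $\delta$ is small. If not, there are $\delta_i\to0$, $z_i\in\Omega_{\delta_i}$ and $T_i\in[0,T(\delta_i)]$ with $|(\psi_{T_i}z_i)_u|=r/4$. Then $T_i\to\infty$ because $z_i\to x$. Also $|e^{\lambda T_i}(z_i-x)|_x\le\eta$, so Lemma~\ref{lem:pass} applies along a subsequence. The orbit segments lie in $U$, hence in $\Omega$. Their endpoints converge to a point $y\in\overline\Omega\cap\partial\cD$ with $\|\theta(y)\|_x\le\eta$. This contradicts the choice of $\eta$.

\emph{Change of variables.} Use the coordinates $u=(\psi_Tz)_u$ and $w=e^{\lambda T}(z-x)_v$. Since $\Lambda+(n-j)\lambda=(n+\alpha)\lambda$, we obtain
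\[
\Big(\frac\eta\delta\Big)^{n+\alpha}\Leb(\Omega_\delta)
=\int_{|u|<r/4}\int_{\R^{n-j}}
\mathbf 1\big\{z\in\Omega,\ |e^{\lambda T}(z-x)|_x\le\eta\big\}\,\frac{e^{\Lambda T}}{J_T(z)}\,dw\,du .
\]
The integrand vanishes unless $|w|\le C\eta$. On this bounded set of $(u,w)$, Lemma~\ref{lem:pass} and compactness show that, for large $T$, the orbit segments lie in $U$ and the integrand is uniformly bounded. In particular, $z\in\Omega$ if and only if $\psi_Tz\in\Omega$.

Fix $(u,w)$ and write $y=y(u)$. By the same lemma, the integrand tends to $a(x)\rho(y)$ if $y\in\inte\Omega$ and $|\Xi(\theta(y),w)|_x<\eta$. It tends to $0$ if $y\notin\overline\Omega$ or $|\Xi(\theta(y),w)|_x>\eta$. In all cases its upper limit is at most $a(x)\rho(y)$.

\emph{Evaluation of the limit.} If $\|\vartheta\|_x<\eta$, the set $\{w\mid|\Xi(\vartheta,w)|_x\le\eta\}$ is an ellipsoid. Its volume is $c'(\eta^2-\|\vartheta\|_x^2)^{(n-j)/2}$, with $c'>0$ independent of $\vartheta$ and $\eta$. If $\|\vartheta\|_x>\eta$, the set is empty.

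Let $\Omega'$ be one of the invariant sets $\inte\Omega$ and $\overline\Omega$. By~\eqref{eq:scal},
\begin{equation}\label{eq:hom}
\nu\{y\in\Omega'\cap W_j(q)\mid\|\theta(y)\|_x\le s\}=s^{\Lambda/\lambda}H(\Omega')\qquad(s>0).
\end{equation}
This is finite by~\eqref{eq:inD}. It is continuous in $s$, so $\Omega'\cap\{\|\theta\|_x=\eta\}$ is $\nu$-null, and
\[
\int_{\Omega'\cap\{\|\theta\|_x\le\eta\}}\big(\eta^2-\|\theta\|_x^2\big)^{(n-j)/2}d\nu
=\eta^{n+\alpha}H(\Omega')\int_0^1(1-s^2)^{(n-j)/2}\,d\big(s^{\Lambda/\lambda}\big).
\]
By~\eqref{eq:inD}, the domain of the left integral lies in $\cD$. Fatou's lemma and its reverse form now give the two bounds. The factor $\eta^{n+\alpha}$ cancels, so $c$ does not depend on $\Omega$.

Finally, a nonempty open invariant subset of $W_j(q)$ meets $\{\|\theta\|_x<1\}$ by~\eqref{eq:scal}. Since $\nu$ has positive density, the last assertion follows.
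\end{proof}

\begin{corollary}\label{cor:half}
Suppose that $1$ is a gap at $q$, and let $x\in W^s(q)$. If an open invariant set $\Omega$ contains $i$ of the two principal flow lines of $q$, then $\liminf_{\delta\to0}P_\delta(x,\Omega)\ge i/2$.
\end{corollary}

\begin{proof}
For $j=1$ we have $\alpha=0$ and $j^-=0$, so Proposition~\ref{prop:vol} applies to every invariant Borel set. Taking $\Omega=M$ gives $cH(\gamma^+)+cH(\gamma^-)=1$. By~\eqref{eq:scal},
\[
H(\gamma^\pm)=s^{-1}\nu\{y\in\gamma^\pm\mid\|\theta(y)\|_x\le s\}\qquad\text{for all }s>0.
\]
Let $s\to0$. Since $\theta(y(u))=u+O(u^2)$ and $\rho$ is continuous, the two limits agree. Thus $cH(\gamma^\pm)=\frac12$.
\end{proof}

\begin{proof}[Proof of items 1--3 of Theorem~\ref{th:main}]
Apply Corollary~\ref{cor:half} to the basins. The lower bounds add up to one, which proves item~1. Item~3 is the contrapositive of claim~1 of Lemma~\ref{lem:clos}.

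For item~2, let $\Omega=W^s(m)$ and $j=\ell(q,m)$, so that $j^-=j-1$. Suppose that $\overline\Omega$ contained a point $y\neq q$ of $W_{j-1}(q)$. Then $\omega(y)\neq q$, and $W_{j-1}(q)$ would meet $\Omega$ by (b) and claim~2 of Lemma~\ref{lem:clos}. This contradicts the definition of the level. So Proposition~\ref{prop:vol} applies.

The set $\overline\Omega\setminus\Omega$ meets no basin. By (b), its intersection with $W_j(q)$ lies in $\{q\}$ and finitely many submanifolds of positive codimension in $W_j(q)$. Hence $H(\overline\Omega)=H(\Omega)\in(0,\infty)$. Finally, $E$ is a line, so $\|\cdot\|_x$ is a multiple of $|\cdot|$. By~\eqref{eq:hom}, we obtain~\eqref{eq:main} with
\begin{equation}\label{eq:w}
w(q,m)=\nu\{y\in W_j(q)\cap W^s(m)\mid|\theta(y)|\le1\}.
\end{equation}
The objects $\theta$ and $\nu$ were constructed without reference to $x$, $\mu$ or $d$.
\end{proof}

\subsection{Regular gradients are generic}

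\subsubsection{Openness}

\begin{lemma}\label{lem:open}
Let $X_i\to X$ in $C^1$ be gradient fields, with $X$ Morse--Smale. Let $y_i\to y$, and let subspaces $V_i\subset T_{y_i}M$ converge to $V\subset T_yM$. If $V$ is transverse to the stable manifold through $y$, then for large $i$, $V_i$ is transverse to the $X_i$-stable manifold through $y_i$.
\end{lemma}

\begin{proof}
We use induction on $F(q)$, where $q=\omega(y)$. If $q$ is a minimum, then $y_i$ lies in a basin of $X_i$ for large $i$, and we are done. Otherwise, suppose that transversality fails along a subsequence.

After passing to subspaces, we may assume that $\dim V=\dim V_i=\ind(q)$. Use the chart and the cone $\cC$ of Section~\ref{sec:pass}, with $j=\ind(q)$. By Theorem~\ref{th:lambda}, after flowing for a fixed time we may assume that the forward orbit of $y$ lies in $\inte U$ and that $V_i\subset\cC$. For large $i$ we have $\|DX_i-A\|\le Cr$ on $U$. So the invariance of $\cC$ and~\eqref{eq:cone} hold along $X_i$-orbits in $U$.

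Apply Lemma~\ref{lem:exit}. In its first case, the nonzero vectors of $V_i$ grow without bound, so none of them is tangent to $W^s(q_i)$. Counting dimensions gives transversality, a contradiction.

In its second case, we may assume that $D\phi^i_{T_i}V_i$ converges to a plane $V'$ at $y'$. All backward images of $V'$ lie in $\cC$, so $V'=T_{y'}W^u(q)$ by~\eqref{eq:cone}. This plane is transverse to the stable manifold through $y'$, and $F(\omega(y'))<F(q)$. By induction, $D\phi^i_{T_i}V_i$ is transverse to the $X_i$-stable manifold through its base point for large $i$. The flow preserves transversality, so this is again a contradiction.
\end{proof}

\begin{proposition}\label{prop:open}
The regular pairs form an open set in the $C^3$ topology.
\end{proposition}

\begin{proof}
Condition (a) is open. Suppose that pairs violating (b) converge to a regular pair. Along a subsequence, the failure concerns a fixed $j$ and the continuations $q_i$ of a fixed $q$. By invariance, it occurs at a point $y_i$ on the boundary of the local disc in $W_j(q_i)$. By Theorem~\ref{th:inv}, along a further subsequence, $y_i\to y\in W_j(q)\setminus\{q\}$ and the tangent spaces converge. This contradicts Lemma~\ref{lem:open}.
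\end{proof}

\subsubsection{Density and full probability}

Let $f\in\cV$ stand for the object being varied: the function, with $g$ fixed, or the metric, with a Morse function $F$ fixed. Consider an open set of $f$ on which two critical points $q\ne q'$ and a gap $j$ at $q$ persist. Suppose that on this set Theorem~\ref{th:inv} provides parametrizations $\sigma_f$ and $\sigma'_f$ of local discs in $W_j(q)$ and $W^s(q')$. For an integer $l\geq0$, and for $u,v$ in the open parameter discs, put
\[
\Psi(f,u,v)=\big(\phi^f_l\sigma_f(u),\ \sigma'_f(v)\big)\in M\times M .
\]

\begin{lemma}\label{lem:mel}
The map $\Psi$ is transverse to the diagonal. At a point with value $(y,y)$, it suffices to use variations of $u$ and $v$, together with variations of $f$ supported in any prescribed neighborhood of $y$.
\end{lemma}

\begin{proof}
Suppose that a covector $(\xi,-\xi)$, with $\xi\ne0$, annihilates the images of these variations. Then $\xi$ vanishes on $T_yW_j(q)$ and on $T_yW^s(q')$, and in particular on $X(y)$. Note that $X(y)\ne0$, because $q\ne q'$. Put $\gamma(t)=\phi_ty$ and $\xi_t=\xi\circ D\phi_{-t}(\gamma(t))$, so that $\xi_t(X)=0$.

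Consider a variation of $f$ supported near $y$, and let $Y$ be the resulting variation of $X$. Small enough pieces of $W_j(q)$ around $q$, and of $W^s(q')$ around $q'$, do not move. Variation of constants along $\gamma$, starting from these pieces, shows that the variations of the two components of $\Psi$ lie in
\[
T_yW_j(q)+\int_{-\infty}^0D\phi_{-t}\,Y(\gamma(t))\,dt
\quad\text{and}\quad
T_yW^s(q')-\int_0^\infty D\phi_{-t}\,Y(\gamma(t))\,dt .
\]
Therefore
\begin{equation}\label{eq:mel}
\int_{\R}\xi_t\big(Y(\gamma(t))\big)\,dt=0 .
\end{equation}

Since $F$ decreases strictly along $\gamma$, there is a small flow box around $y$, with coordinates $(t,z)$, that meets $\gamma$ only in its axis $\{z=0\}$. Let $\chi(t)\ge0$ be a nonzero bump function on this axis. We construct a variation for which $g(Y,\cdot)=\chi(t)\xi_t$ along $\gamma$. The integral in~\eqref{eq:mel} is then $\int\chi|\xi_t|^2dt>0$, a contradiction.

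When $F$ varies, write $\xi_t=\sum_i\xi_{t,i}\,dz_i$. Vary $F$ by $-\chi(t)\sum_i\xi_{t,i}z_i$, multiplied by a cutoff in $z$. The differential of this function along the axis is $-\chi\xi_t$, as required.

When $g$ varies by a symmetric tensor $h$, we have $g(Y,\cdot)=-h(X,\cdot)$. Write $X^\flat=g(X,\cdot)$. Take $h$ supported in the box and equal to $-\chi\,(\xi_t\otimes X^\flat+X^\flat\otimes\xi_t)/g(X,X)$ along the axis. Since $\xi_t(X)=0$, this gives the required $Y$.
\end{proof}

\begin{proposition}\label{prop:dense}
After a random perturbation of $f$, the pair $(F,g)$ is almost surely regular. In particular, the $f$ that give regular pairs are dense in the $C^\infty$ topology.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:sard} of the Appendix, which turns the transversality of a map in $(f,\cdot)$ into almost sure transversality with $f$ fixed.

We start with (a). When $F$ varies, the map $(F,x)\mapsto(dF(x),\operatorname{Hess}F(x))$, read in a local orthonormal frame, is a submersion. The pairs $(0,Q)$ in which $Q$ has a zero or repeated eigenvalue form finitely many submanifolds of codimension greater than $n$. They are thus almost surely avoided. When $g$ varies, use the submersions $g\mapsto g(q)$ and Lemma~\ref{lem:codim}.

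The open set where (a) holds is covered by countably many open sets on which all the maps $\Psi$ are defined. By Lemmas~\ref{lem:mel} and~\ref{lem:sard}, almost surely each of the countably many maps $\Psi(f,\cdot,\cdot)$ is transverse to the diagonal. Every trajectory in $W_j(q)\cap W^s(q')$ contains a point $y$ such that $(y,y)$ is a value of one of these maps. This proves (b).

For density, take the $\zeta_i$ uniform in intervals so short that the series always converges and lies in a given $C^\infty$ neighborhood of zero.
\end{proof}

Propositions~\ref{prop:open} and~\ref{prop:dense} complete the proof of Theorem~\ref{th:main}.

\begin{remark}\label{rem:levels}
On a connected $M$ with $n\ge2$, each level $j\in\{1,\dots,n\}$ occurs for an open set of regular pairs. Take a regular pair with one maximum $p$ and two minima $m,m'$. Since $W^u(p)$ is dense, both basins meet a small level sphere $\Sigma$ around $p$. Pick $y\in\Sigma\cap W_j(p)$ outside the compact set $\Sigma\cap W_{j-1}(p)$. Move $y$ into $W^s(m)$ by an isotopy of $\Sigma$. Then run a north--south flow on $\Sigma$, with its source at the image of $y$ and its sink in $W^s(m')$, until the image of $\Sigma\cap W_{j-1}(p)$ lies in $W^s(m')$. After Lemma~\ref{lem:iso} is applied, $W_j(p)$ meets $W^s(m)$ and $W_{j-1}(p)\setminus\{p\}\subset W^s(m')$. Both conditions are open, so all nearby regular pairs have $\ell(p,m)=j$.
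\end{remark}

\subsection{Families of metrics}

\begin{proof}[Proof of Theorem~\ref{th:fam}]
Call a metric \emph{admissible} if $1$ is a gap at every critical point of positive index, and all principal flow lines end at minima, except possibly one that ends at a critical point of index one.

\emph{Three minima suffice for an admissible metric.} Let $q=\omega(x)$. By Corollary~\ref{cor:half}, we only need to treat the case where a principal flow line of $q$, say $\gamma^+(q)$, ends at a point $q'$ of index one. The two branches of $W^u(q')$ are principal flow lines, so they end at minima $m'$ and $m''$. Let $m$ be the minimum at which $\gamma^-(q)$ ends. By Lemma~\ref{lem:exit}, the invariant set
\[
\Omega=W^s(m)\cup W^s(m')\cup W^s(m'')\cup W^s(q')
\]
is open. It contains both principal flow lines of $q$, so $P_\delta(x,\Omega)\to1$. Since $\mu(W^s(q'))=0$, the claim follows.

\emph{Paths of admissible metrics are open and dense.} Gaps persist under small perturbations, and so does the property that a principal flow line ends at a minimum. By Lemma~\ref{lem:exit}, the continuation of the exceptional line ends at $q'$, $m'$ or $m''$. This proves openness.

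For density, extend a given path slightly beyond $[0,1]$ and consider $g_s+f$, where $f$ is a small random perturbation. We apply Lemma~\ref{lem:sard}, with $s$ among the finite-dimensional variables. By Lemma~\ref{lem:codim}, almost surely no eigenvalue at a critical point is repeated for any $s$.

Next take $j=1$ in $\Psi$ and freeze $u\neq0$, which marks a point on a principal flow line. Lemma~\ref{lem:mel} remains valid, because the direction $X(y)$ supplied by $u$ already lies in $T_yW^s(q')$. The remaining variables $(s,v)$ range over a manifold of dimension $1+n-\ind(q')$, and the diagonal has codimension $n$. So almost surely, for every $s$, no principal flow line ends at a point of index at least two.

Finally, consider two distinct principal flow lines and two target points of index one, and take the product of the two maps $\Psi$. A variation supported near a point of one line can be chosen to vanish near the other line, where it contributes nothing to the integral in~\eqref{eq:mel}. So the product map is transverse to the product of the diagonals. The latter has codimension $2n$, and there are $1+2(n-1)$ variables besides $f$. Hence, almost surely, the two connections never occur for the same $s$. Countably many maps cover all cases, which proves item~1.

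\emph{Examples.} Take the gradient of the decomposition of $S^2$ into two $N$-gons, $N\geq3$, and let $p$ be a maximum. The basins of $N$ distinct minima $m_1,\dots,m_N$ cut the level circles near $p$ into consecutive arcs. We may assume that, near $p$, the metric is Euclidean and $F=F(p)-|z|^2$.

For item~3, take a two-parameter family through this metric with
\[
g_s(p)=\begin{pmatrix}1+s_1&s_2\\ s_2&1-s_1\end{pmatrix}.
\]
By the inverse function theorem, every nearby family contains a metric close to $g_0$ whose matrix at $p$ is scalar. For this metric, $\lambda_1=\lambda_2$ at $p$, and $W^u(p)$ still meets all $N$ basins. Proposition~\ref{prop:vol}, with $j=2$, $j^-=0$ and $\alpha=0$, gives $\liminf P_\delta(p,m_i)>0$ for each $i$.

For item~2, first perturb the metric so that $\lambda_1>\lambda_2$ at $p$. Lemma~\ref{lem:iso} gives a path of metrics along which, on a level circle below the collar, $\gamma^-(p)$ stays in the arc of $m_3$ while $\gamma^+(p)$ moves from the arc of $m_1$ to the arc of $m_2$ through their common endpoint. On every nearby path, $\gamma^+(p)$ passes through the continuation of this endpoint for some $s$. Fix such an $s$. Corollary~\ref{cor:half} gives $\liminf P_\delta(p,m_3)\ge\frac12$.

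By Hartman's theorem~\cite{Har}, a smooth flow is $C^1$-conjugate to its linearization near a source. In a linearizing chart, $\gamma^+(p)$ is the positive $z_1$-axis. A point with $z_1\ge|z_2|>0$ and $|z|\le C\delta$ reaches a fixed line $\{z_1=r\}$ at distance $O(\delta^{1-\lambda_2/\lambda_1})$ from $\gamma^+(p)$, on the side given by the sign of $z_2$. So, near $p$, one of these two sectors lies in $W^s(m_1)$ and the other lies in $W^s(m_2)$. Each sector fills a fraction of $B_\delta(p)$ that is bounded below.
\end{proof}

\section{Summary and outlook: max-min graphs}

\subsection{Realizable max-min graphs}

The \textbf{max-min graph} of $(F,g)$, introduced in~\cite{Bel}, has the minima and the maxima of $F$ as its vertices, and joins each maximum $p$ to $m_+(p)$ and $m_-(p)$. An \emph{abstract max-min graph} is a finite simple bipartite graph with nonempty parts $V_0$ and $V_1$ in which each vertex of $V_1$ has degree one or two. Belabbas described the case $n=1$ and asked which of these graphs occur on a given manifold.

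\begin{theorem}\label{th:graph}
Let $M$ be closed and connected, and let $G$ be an abstract max-min graph. If $n\ge3$, then $G$ is the max-min graph of a regular pair on $M$. If $n=2$, this holds if and only if $G$ embeds in $M$.
\end{theorem}

\begin{proof}
To realize $G$, it suffices to find a pair satisfying (a) in which the principal flow lines of the maxima end at the prescribed minima. This condition is open, so Proposition~\ref{prop:dense} then provides a regular pair.

\emph{The case $n\ge3$.} Start from a Morse function with one minimum and one maximum, and create cancelling pairs of critical points until there are $|V_0|$ minima and $|V_1|$ maxima. Rearrange the function so that $F(q)=\ind(q)$ at each critical point~\cite[Theorem~4.8]{Mil}, and choose $g$ such that $(F,g)$ is regular.

The level set $\Sigma=F^{-1}(3/2)$ is connected. Indeed, $M$ is obtained from a collar of $\Sigma$ by attaching handles of index at least $2$ on one side and of index at least $n-1\ge2$ on the other, and such handles do not change the number of components.

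The principal flow lines of the maxima cross $\Sigma$ at $2|V_1|$ distinct points. Each basin meets $\Sigma$ in a nonempty open set, because the unstable manifolds of the maxima have dense union. On a connected manifold of dimension at least two, any finite tuple of distinct points can be moved to any other such tuple by an isotopy. We move each crossing point into the prescribed basin and apply Lemma~\ref{lem:iso}.

\emph{The case $n=2$.} Distinct principal flow lines are disjoint. Keeping one of them for each edge therefore embeds the max-min graph in $M$.

Conversely, suppose that $G$ is embedded, with piecewise smooth edges. For each $p\in V_1$, thicken its one or two edges to a closed disc $\Delta_p$ whose boundary passes through the neighbors of $p$. Do this so that $\Delta_p$ contains no other point of $V_0$ and different discs meet only in $V_0$. The boundaries of the discs form a graph with vertex set $V_0$, possibly with loops and multiple edges. Each boundary component of each of its faces contains a vertex. A compact connected surface with nonempty boundary can be cut into a disc along arcs. So we can add edges, without adding vertices, until all faces are open discs. The interiors of the $\Delta_p$ are among the faces.

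If some face contains no point of $V_1$, then it shares an edge with a different face, because $M$ is connected. Delete that edge; the two faces merge into an open disc. Repeating this step gives a cell decomposition with vertex set $V_0$ and exactly one face for each $p\in V_1$. The neighbors of $p$ lie on the boundary of its face.

Take the gradient of this decomposition and perturb the metric so that the pair is regular. A small level circle around $p$ meets the basin of each neighbor of $p$. Any two distinct points of a circle can be moved to any other two by an isotopy. So Lemma~\ref{lem:iso}, applied to the union of these circles, sends the principal flow lines into the prescribed basins.
\end{proof}

\subsection{Summary}

For a generic gradient, the outcome of a small random initialization around $x$ is governed by the single critical point $q=\omega(x)$. The two principal flow lines of $q$ each carry half of the mass. Any other minimum is reached with a probability whose order is set by the first strong unstable manifold of $q$ that meets its basin. The number of minima needed to capture the mass is two for a generic flow, three along a generic path of metrics, and unbounded in two-parameter families.

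The max-min graph records the minima of level one at the maxima. Theorem~\ref{th:graph} shows that the topology of $M$ restricts it only in dimensions one and two. We leave open the finer question of which complete tables of levels $\ell(q,m)$, saddles included, can occur on a given manifold.

\section{Appendix}

\begin{lemma}\label{lem:sard}
Give $\cV$ a $C^k$ norm. Let $K$ and $Y$ be finite-dimensional manifolds, and let $Z\subset Y$ be a submanifold. Let $\Psi$ be a $C^1$ map from an open subset of $\cV\times K$ to $Y$ that is transverse to $Z$, and that is smooth when its first argument is restricted to any finite-dimensional affine subspace. Let $f$ be the sum of a fixed element of $\cV$ and a random perturbation. Then, almost surely, $\Psi(f,\cdot)$ is transverse to $Z$ on its domain.
\end{lemma}

\begin{proof}
The $f_i$ span a dense subspace, and $D\Psi$ is continuous. So each point of $\Psi^{-1}(Z)$ has a product neighborhood on which transversality is achieved by the directions in $K$ together with finitely many directions $f_1,\dots,f_N$. Since $\cV\times K$ is second countable, countably many such neighborhoods cover $\Psi^{-1}(Z)$.

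Fix one of them. The set of $f$ for which transversality fails in it is Borel, as one sees by exhausting the finite-dimensional factor and $Z$ by compact sets. Condition on $(\zeta_i)_{i>N}$. By the parametric transversality theorem~\cite[Chapter~3]{Hir}, failure occurs only for a Lebesgue null set of $(\zeta_1,\dots,\zeta_N)$. This vector has a density and is independent of the other coefficients, so failure has probability zero.
\end{proof}

\begin{lemma}\label{lem:codim}
Let $Q$ be an invertible real symmetric matrix. The positive definite matrices $G$ for which $G^{-1}Q$ has a repeated eigenvalue form a finite union of submanifolds of codimension at least two.
\end{lemma}

\begin{proof}
The set is semialgebraic, so it suffices to bound its dimension. Write $G^{-1}=RR^\top$ with $R$ invertible. Then $G^{-1}Q$ is similar to $R^\top QR$. Both $R\mapsto(RR^\top)^{-1}$ and $R\mapsto R^\top QR$ are submersions into the symmetric matrices. The claim follows from the classical fact that the real symmetric matrices with a repeated eigenvalue have codimension two.
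\end{proof}

\end{document}
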